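\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\vep}{\varepsilon}

\title{Weight Decay induces rank-one bias: a proof from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the low-rank bias of two-layer ReLU neural networks (NN) trained by Stochastic Gradient Descent (SGD) with Weight Decay (WD). Chen, Yi and Yang proved that if all batch gradients are small, then the hidden weight matrix is close to a matrix of rank at most two. We derive their theorem from one counting identity and one use of the triangle inequality. The proof has no case distinction, gives rank one for every positive decay function, and improves the constant. Separately, we show that batch gradients which are small in mean square suffice, and we give an elementary generalization bound at critical points that depends on neither the width nor the input dimension.
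\end{abstract}

\section{Introduction}

Let $\phi_\theta$ be a neural network and let $z_i=(x_i,y_i)$, $i\in[N]$, be samples from an unknown distribution. With the square loss $l(z,\phi_\theta)=|\phi_\theta(x)-y|^2$, the population and empirical losses are
\begin{equation}\label{eqn:losses}
F(\theta)\coloneqq\Ebb_z[l(z,\phi_\theta)]\,,\qquad
\hat F(\theta)\coloneqq\frac1N\sum_{i=1}^N l(z_i,\phi_\theta)\,.
\end{equation}
Bounds on the generalization error $F-\hat F$ that hold for all $\theta$ deteriorate as the network grows. One therefore looks for structure in the parameters that training actually selects, and low rank of the weight matrices is a prominent example.

The main theorem of \citet[Theorem 2.6]{chen2024} establishes such structure for the hidden matrix $V^\ast$ of a two-layer ReLU network. Each sample $z_i$ carries a WD strength $g_i=g(z_i)>0$. Suppose that $2\le B<N$ and that every batch of size $B$ has a regularized gradient of Frobenius norm at most $\vep$. The theorem says that $V^\ast$ is within $C\vep$ of a matrix of rank at most two, where $C$ is determined by $B$ and $g$. If $g\equiv\mu_V$ is constant, the rank is at most one and $C=2B/\mu_V$.

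In this work, we prove this by solving for the regularized gradient of a single sample. That gradient is $G_i=R_i+g_iV^\ast$, where $R_i$ is an outer product. Take $B+1$ samples and let $M_j$ be the gradient of the batch that omits the $j$-th. Then
\[
G_1=M_2+\dots+M_{B+1}-(B-1)M_1\,.
\]
The right side has norm at most $(2B-1)\vep$, so $V^\ast$ is close to the outer product $-R_1/g_1$. This is the whole argument. Our results, compared with the earlier ones in Table~\ref{tab:comparison}, are the following.
\begin{itemize}
\item \textbf{A short proof of the low-rank bias.}
Theorem~\ref{thm:main} contains the theorem of \citet{chen2024} under the same assumption. It gives rank at most one for every $g$, with $C=(2B-1)/\max_i g_i$.
\item \textbf{Two further uses of single-sample gradients.}
Theorem~\ref{thm:meansquare} needs only a mean-square bound on the batch gradients. Theorem~\ref{thm:gen} removes the width and input dimension from the generalization bound of \citet{chen2024}. Neither is used in the proof of Theorem~\ref{thm:main}.
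\end{itemize}

\begin{table}[htbp]
\centering
\small
\caption{Bounds of the form $\|V^\ast-\tilde V^\ast\|_F\le C\vep$. The first constant is taken from the proof in the cited paper, and $\bar g$ is the root mean square of $g_1,\dots,g_N$.}
\label{tab:comparison}
\begin{tabular}{lllcl}
\toprule
Result & Batch gradients & Decay & Rank of $\tilde V^\ast$ & $C$\\
\midrule
\citet{chen2024} & All small & Some $g_i\ne g_j$ & $\le2$ & $2B/|g_i-g_j|$\\
\citet{chen2024} & All small & $g\equiv\mu_V$ & $\le1$ & $2B/\mu_V$\\
\textbf{Theorem~\ref{thm:main}} & All small & Any $g>0$ & $\le1$ & $(2B-1)/\max_i g_i$\\
\textbf{Theorem~\ref{thm:meansquare}} & Small in mean square & Any $g>0$ & $\le1$ & $\sqrt{2B}/\bar g$ if $N\ge2B$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion of related works}

The only earlier proof of the theorem that we know is that of \citet{chen2024}. It subtracts the gradients of two batches that differ in one sample, which leaves $V^\ast$ with the coefficient $g_i-g_j$. If some such coefficient is nonzero, dividing by it gives the rank-two approximation. Otherwise $V^\ast$ cancels and a second argument is needed: the $R_i$ are pairwise close, hence close to their batch average, which is close to $-\mu_VV^\ast$. We keep two ideas from that proof, namely the outer-product form of $R_i$ and, from the second case, the use of one $R_i$ as the approximation. The simplification comes from keeping each decay term with its sample and isolating $G_i$ itself. The coefficient of $V^\ast$ is then $g_i$, which never vanishes. The first case becomes unnecessary, and the chain of estimates in the second becomes one identity.

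The link between SGD noise and low rank goes back to \citet{galanti2022noise}. They and \citet{xu2023dynamics} studied how strongly the vanishing of all batch gradients constrains a network; Theorem~\ref{thm:exact} and Lemma~\ref{lem:segment} are in the same spirit. \citet{galanti2025} bound the rank by unrolling the SGD iteration, and their bound grows with the batch size. \citet{zangrando2024} and \citet{kuzborskij2025} study stationary points of the full regularized loss, which is a different hypothesis.

Our tools are classical. Recovering an observation from leave-one-out means is the jackknife pseudo-value identity \citep{tukey1958}. Theorem~\ref{thm:meansquare} uses the second moment of sampling without replacement, as in \citet[Lemma 1]{mishchenko2020}. We derive both where they are needed. The proof of Theorem~\ref{thm:gen} follows the sample compression method of \citet{littlestone1986}.

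\section{Rank-one bias of mini-batch SGD}\label{sec:rank}

\subsection{Setup}

We work in the setting of \citet{chen2024}. On an input domain $\Xcal\subset\Rbb^n$, the network is
\begin{equation}\label{eqn:NN}
\phi_\theta(x)\coloneqq U\sigma(Vx+b)=\sum_{k=1}^m U_k\,\sigma(v_k^\top x+b_k)\,,
\end{equation}
where $\theta=[U,V,b]\in\Rbb^{1\times m}\times\Rbb^{m\times n}\times\Rbb^m$, $v_k^\top$ is the $k$-th row of $V$, and $\sigma(t)=\max(t,0)$. Differentiating the $k$-th summand in $v_k$ gives
\begin{equation}\label{eqn:outer}
\frac{\partial\phi_\theta(x)}{\partial V}=a_\theta(x)\,x^\top\,,\qquad
a_\theta(x)_k\coloneqq U_k\,\sigma'(v_k^\top x+b_k)\,.
\end{equation}
Away from the kinks this is the classical derivative, which is the case treated by \citet{chen2024}. At a kink we use the usual convention $\sigma'(0)=0$, so no parameters are excluded. Any other value of $\sigma'(0)$ works equally well in this section.

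\subsection{Batch gradients with Weight Decay}

Fix a positive function $g$ and put $g_i\coloneqq g(x_i,y_i)$. For a batch $\Scal'\subset[N]$ of size $B$, the gradient used by SGD with WD is
\begin{equation}\label{eqn:batch}
\frac{\partial\Lcal_{\Scal'}}{\partial V}=\frac1B\sum_{i\in\Scal'}G_i\,,\qquad
G_i\coloneqq R_i+g_iV\,,\qquad
R_i\coloneqq(\phi_\theta(x_i)-y_i)\,a_\theta(x_i)\,x_i^\top\,.
\end{equation}
Ordinary WD is the case $g\equiv\mu_V$. Each $R_i$ is a column times a row, so its rank is at most one. From now on $2\le B<N$ is fixed, and these matrices are evaluated at a parameter $\theta^\ast$ with hidden matrix $V^\ast$.

\subsubsection{Rank-one bias at a critical point}

We begin with parameters at which no batch moves $V^\ast$.

\begin{assumption}\label{assump:exact}
Every batch $\Scal'$ of size $B$ satisfies $\frac{\partial\Lcal_{\Scal'}}{\partial V}(\theta^\ast)=0$.
\end{assumption}

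\begin{theorem}\label{thm:exact}
Under Assumption~\ref{assump:exact}, $V^\ast=-R_i/g_i$ for every $i\in[N]$. In particular, $V^\ast$ has rank at most one.
\end{theorem}

This strengthens Theorem 2.4 of \citet{chen2024}, and it is the case $\vep=0$ of the next result.

\subsubsection{Rank-one bias near a critical point}

\begin{assumption}\label{assump:small}
For some $\vep\ge0$, every batch $\Scal'$ of size $B$ satisfies $\|\frac{\partial\Lcal_{\Scal'}}{\partial V}(\theta^\ast)\|_F\le\vep$.
\end{assumption}

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumption~\ref{assump:small}, for every $i\in[N]$ the matrix $\tilde V^\ast\coloneqq-R_i/g_i$ has rank at most one and
\[
\|V^\ast-\tilde V^\ast\|_F\le\frac{2B-1}{g_i}\,\vep\,.
\]
\end{theorem}

Both parts of Theorem 2.6 of \citet{chen2024} follow. For $g\equiv\mu_V$, our constant is below the stated $2B/\mu_V$. (The estimates displayed in their proof give the slightly larger $(2B+1)/\mu_V$.) For general $g$, our constant, like theirs, depends only on $B$ and the values $g_i$. It is smaller when we choose the largest $g_i$, because $|g_i-g_j|<\max(g_i,g_j)$.

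\subsubsection{Rank-one bias under a mean-square bound}

Assumption~\ref{assump:small} concerns all $\binom NB$ batches, while an experiment inspects only some random ones. A bound on average is also enough.

\begin{theorem}\label{thm:meansquare}
Let $\Scal'$ be a uniformly random batch of size $B$, and suppose that $\Ebb\|\frac{\partial\Lcal_{\Scal'}}{\partial V}(\theta^\ast)\|_F^2\le\vep^2$. Then some $\tilde V^\ast$ of rank at most one satisfies
\[
\|V^\ast-\tilde V^\ast\|_F\le\sqrt{\frac{B(N-1)}{N-B}}\;\frac{\vep}{\bar g}\,,
\qquad \bar g\coloneqq\Big(\frac1N\sum_{i=1}^Ng_i^2\Big)^{1/2}.
\]
\end{theorem}

The factor in front of $\vep/\bar g$ is at most $B$, and at most $\sqrt{2B}$ when $N\ge2B$. Appendix~\ref{sec:example} shows that the dependence on $B$ in Theorems~\ref{thm:main} and~\ref{thm:meansquare} has the right order.

\section{Generalization Error Analysis}

Under Assumption~\ref{assump:exact}, \citet[Theorem 3.11]{chen2024} use the pseudo-dimension of low-rank networks to bound the generalization error of a network with $|\phi_{\theta^\ast}|\le L$ by
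\begin{equation}\label{eqn:oldgen}
CL^2\sqrt{\frac{\ln(1/\delta)}N}+CL^2\sqrt{\frac{(m+n)\ln m\ln N}N}
\end{equation}
with probability at least $1-\delta$. Since Theorem~\ref{thm:exact} holds for every $i$ at once, it says much more than that the rank is low.

\begin{lemma}\label{lem:segment}
Under Assumption~\ref{assump:exact}, either $\phi_{\theta^\ast}$ is constant, or there are $r,s\in[N]$ such that the segment $[x_r,x_s]$ contains all training inputs and the function \eqref{eqn:NN} is affine on it.
\end{lemma}

On the training set, the network is thus described by at most two samples and two numbers. A union bound can then replace the pseudo-dimension.

\begin{theorem}\label{thm:gen}
Let $z,z_1,\dots,z_N$ be i.i.d.\ in $\Xcal\times[-L,L]$ and let $0<\delta<1$. With probability at least $1-\delta$, every $\theta^\ast$ that satisfies Assumption~\ref{assump:exact} and $\sup_{\Xcal}|\phi_{\theta^\ast}|\le L$ obeys
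\[
|F(\theta^\ast)-\hat F(\theta^\ast)|\le CL^2\sqrt{\frac{\ln(N/\delta)}N}\,,
\]
where $C$ is an absolute constant.
\end{theorem}

\citet{chen2024} take labels in $[0,1]$, so this implies \eqref{eqn:oldgen} for $L\ge1$ and $m\ge2$. The improvement also shows how restrictive Assumption~\ref{assump:exact} is: unless the inputs are collinear, only constant networks satisfy it.

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses the network only through the rank of $R_i$. It therefore works in any matrix norm and for any differentiable loss that is a sum over samples. It also covers the deeper and convolutional networks that \citet{chen2024} ask about, under the same assumption on the batch gradients of the layer concerned. If a weight matrix is applied to $k$ vectors per sample, the chain rule writes $R_i$ as a sum of $k$ outer products \citep{galanti2025}, and the same estimate holds with $\tilde V^\ast$ of rank at most $k$. For a fully connected layer at any depth, $k=1$. As in the original work, smallness of the batch gradients is a hypothesis. We do not claim that SGD reaches such a point.

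\appendix
\section{Appendix}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorems~\ref{thm:exact} and~\ref{thm:main}]
Relabel the samples so that $i=1$, and recall that $B+1\le N$. For $j\in[B+1]$, let $M_j$ be the gradient of the batch $[B+1]\setminus\{j\}$. Each of $G_1,\dots,G_{B+1}$ occurs in exactly $B$ of these gradients, with weight $1/B$. Hence
\[
M_1+\dots+M_{B+1}=G_1+\dots+G_{B+1}=G_1+BM_1\,.
\]
The matrix $\tilde V^\ast=-R_1/g_1$ is an outer product by \eqref{eqn:batch}, and
\[
g_1\|V^\ast-\tilde V^\ast\|_F=\|G_1\|_F=\|M_2+\dots+M_{B+1}-(B-1)M_1\|_F\le(2B-1)\vep\,.\qedhere
\]
\end{proof}

\subsection{Proofs of the further results}

\begin{proof}[Proof of Theorem~\ref{thm:meansquare}]
A given index lies in $\Scal'$ with probability $p=B/N$, and two given distinct indices do so with probability $q=p(B-1)/(N-1)$. Expanding the square gives
\begin{equation}\label{eqn:moment}
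\Ebb\Big\|\sum_{i\in\Scal'}G_i\Big\|_F^2=(p-q)\sum_{i=1}^N\|G_i\|_F^2+q\Big\|\sum_{i=1}^NG_i\Big\|_F^2\,,
\qquad p-q=\frac{B(N-B)}{N(N-1)}\,.
\end{equation}
Let $d\coloneqq\min_i\|V^\ast+R_i/g_i\|_F$, so that $\|G_i\|_F\ge g_id$ for all $i$. Dropping the last term of the expansion yields $B^2\vep^2\ge\frac{B(N-B)}{N-1}\,\bar g^2d^2$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
If $V^\ast=0$, the network is constant, so assume $V^\ast\ne0$. At $\theta^\ast$, the $k$-th row of the identity in Theorem~\ref{thm:exact} reads
\[
g_iv_k=-(\phi_{\theta^\ast}(x_i)-y_i)\,U_k\,\sigma'(v_k^\top x_i+b_k)\,x_i\qquad\text{for all }i\in[N]\,.
\]
Whenever $v_k\ne0$, every $x_i$ is therefore a multiple of $v_k$ and satisfies $v_k^\top x_i+b_k>0$. Some row is nonzero, so the inputs are collinear and their convex hull is a segment $[x_r,x_s]$. Each neuron either has $v_k=0$ or is active on the whole segment. In both cases it is affine there.
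\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We use the inequality of \citet{hoeffding1963}: the mean of $k$ i.i.d.\ variables in $[0,H]$ differs from its expectation by more than $t$ with probability at most $2\exp(-2kt^2/H^2)$.

Put $H=4L^2$ and $\Gamma=\{jL/N: j=-N,\dots,N\}$. We list some functions of $z=(x,y)$ with values in $[0,H]$. The list contains $(\alpha-y)^2$ for each $\alpha\in\Gamma$. For all $r,s\in[N]$, $\alpha,\beta\in\Gamma$ and $c\in\{0,H\}$, it also contains
\[
h_c(z)=\begin{cases}
\big((1-t)\alpha+t\beta-y\big)^2 & \text{if }x=(1-t)x_r+tx_s\text{ with }t\in[0,1]\,,\\
c & \text{if }x\notin[x_r,x_s]\,,
\end{cases}
\]
where we take $t=0$ if $x_r=x_s$. Since $N\ge3$, the list has $(2N+1)+2N^2(2N+1)^2\le12N^4$ entries.

Each entry is determined by two of the samples. Condition on these and apply Hoeffding's inequality to the other $N-2$. Restoring the two samples changes the empirical mean by at most $2H/N$. By a union bound, with probability at least $1-\delta$ every entry $h$ satisfies
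\[
\Big|\Ebb_z h(z)-\frac1N\sum_{i=1}^Nh(z_i)\Big|\le\Delta\coloneqq H\sqrt{\frac{\ln(24N^4/\delta)}{2(N-2)}}+\frac{2H}N\,.
\]

On this event, let $\theta^\ast$ be as in the theorem. In the segment case of Lemma~\ref{lem:segment}, round $\phi_{\theta^\ast}(x_r)$ and $\phi_{\theta^\ast}(x_s)$ to $\alpha,\beta\in\Gamma$ and take the corresponding $h_0,h_H$. In the constant case, round the constant to $\alpha\in\Gamma$ and put $h_0=h_H=(\alpha-y)^2$. Rounding moves a prediction by at most $L/N$, and so moves its loss by at most $H/N$. Since also $0\le l\le H$, we have
\[
h_0(z)-H/N\le l(z,\phi_{\theta^\ast})\le h_H(z)+H/N\qquad\text{for all }z\in\Xcal\times[-L,L]\,,
\]
and at each training sample both $h_0$ and $h_H$ are within $H/N$ of the loss. Taking expectations gives $|F(\theta^\ast)-\hat F(\theta^\ast)|\le\Delta+2H/N\le CL^2\sqrt{\ln(N/\delta)/N}$.
\end{proof}

\subsection{Dependence on the batch size}\label{sec:example}

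Let $N$ be a multiple of three, $m=n=3$ and $g\equiv\mu_V$. Take $U=(1,1,1)$, $V^\ast=I$ and $b=-\frac12(1,1,1)^\top$. Use each coordinate vector $e_k$ as the input of $N/3$ samples, with label $\frac12+3\mu_V$. Such a sample has $G_i=\mu_V(I-3e_ke_k^\top)$, so $\|G_i\|_F^2=6\mu_V^2$ and $\sum_iG_i=0$. The distance from $I$ to the matrices of rank at most one is $\sqrt2$, and to those of rank at most two it is $1$.

By \eqref{eqn:moment}, the hypothesis of Theorem~\ref{thm:meansquare} holds with $\vep^2=6\mu_V^2\frac{N-B}{B(N-1)}$. The resulting bound is $\sqrt6$, within a factor $\sqrt3$ of the true distance for every $B$. When $B=N-1$, every batch gradient equals $-G_j/B$ for some $j$, so Assumption~\ref{assump:small} holds with $\vep=\sqrt6\,\mu_V/B$. A constant valid for all $N>B$ must then be at least $B/(\sqrt6\,\mu_V)$ for these $B$, even if approximations of rank two are allowed.

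\end{document}
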